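# The Optimal Accuracy of Relative Entropy Estimation for Individual Sequences, with Application to Universal Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—A training sequence of length $n$ is drawn from an unknown finite-alphabet source with positive conditional probabilities and exponentially fading memory. The relative entropy between an arbitrary individual sequence and this source is to be estimated. The smallest attainable error is determined for every individual sequence, up to a power of $\log n$, by an explicit measure of how repetitive the sequence is. One universal estimator, computable in nearly linear time, attains this error. The converse holds even for estimators that are designed for the given sequence and know the source up to a vanishing perturbation. The resulting universal classifier reproduces the likelihood ratio test on every individual sequence, down to essentially the smallest possible margin.**

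***Index Terms*—Individual sequences, relative entropy, local minimax estimation, fading memory, universal classification.**

## I. Introduction

Let $\boldsymbol x=(x_1\cdots x_n)$ be the output of an unknown stationary source $p$ over an alphabet $\mathsf A$ of $A\ge2$ letters, and let $\boldsymbol z=(z_1\cdots z_N)$ be an arbitrary sequence. We ask how accurately $\boldsymbol x$ determines the probability that $p$ assigns to $\boldsymbol z$.

As in [1], extend $\boldsymbol z$ periodically and let $q_{\boldsymbol z}(v)$ be the relative frequency of the word $v$ in the extension. With natural logarithms, put

$$Q(\boldsymbol z\|p)=-\frac1N\sum_{i=1}^N\log p(z_i\mid\cdots z_{i-2}z_{i-1}).\tag{1}$$

For the sources considered here, this is $-N^{-1}\log p(\boldsymbol z)+O(1/N)$. If $H_\ell(\boldsymbol z)$ is the conditional empirical entropy of order $\ell$, the empirical relative entropy is

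$$D_\ell(\boldsymbol z\|p)=Q(\boldsymbol z\|p)-H_\ell(\boldsymbol z).\tag{2}$$

It equals $D(q_{\boldsymbol z}\|p)$ of [1] when $p$ is Markov of order $\ell$. Since $H_\ell(\boldsymbol z)$ is known to the observer, estimating (1) and estimating (2) are the same problem.

Ziv and Merhav [1] showed that, for Markov $p$, parsing $\boldsymbol z$ into substrings of $\boldsymbol x$ estimates (1) consistently. For randomly drawn $\boldsymbol z$, consistency has since been extended to regular $g$-measures [2] and, with a modified parsing, to hidden Markov sources [3]. Other consistent estimators appear in [4].

These results have no converse. They do not say what accuracy a given $\boldsymbol z$ permits, or whether a universal scheme can reach it. Cross parsing itself can be slow. If $p$ is a fair coin and $\boldsymbol z=0^n$, the phrase count is governed by the longest run of zeros in $\boldsymbol x$. That run length does not concentrate on one value, so the error is at least of order $1/\log n$ with probability bounded away from zero.

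In this paper we prove a direct theorem and a matching converse, both valid for every $\boldsymbol z$. Suppose that a context of probability $1/M$ determines the law of the next letter to within order $M^{-s}$. Let $\Phi_M(k)$ be the fraction of the positions of $\boldsymbol z$ that follow one of its $k$ most frequent contexts of that probability. Up to a power of $\log n$, the optimal error is

$$\rho_n=\sup_{M\ge1}\ \max_{m\in\{1,2\}}\ M^{-ms}\,\Phi_M\!\left(\Big(\frac{M^{1+2s}}{n}\Big)^{m}\right).\tag{3}$$

Thus the accuracy is governed by the repetitions in $\boldsymbol z$, much as its compressibility is, but here the most repetitive sequences are the hardest.

Earlier optimality results concern ensembles. Minimax rates are known for the divergence between memoryless sources [5] and for the entropy rate of Markov chains [6]. The rate $n^{-1/2}+n^{-4s/(1+4s)}$, which will appear as one extreme of (3), is classical for smooth functionals of a density [7], [8]. For linear functionals, optimal errors are described by a modulus of continuity [9]. The closest results for a target distribution that differs from the sampling distribution are in off-policy evaluation. Hu and Wager [10] obtain worst-case polynomial rates under fading memory, and Mou *et al.* [11] obtain instance-dependent rates for linear functionals with independent data. Here the functional is nonlinear in the source, the sampling law is itself the unknown, and the target is arbitrary.

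Several of our tools are standard. Expansion around a pilot estimate follows [7], [8], thresholding follows [12], and the choice among estimates is Lepskii's [13]. The expansion (13) combines Mayer's expansion with Boolean cumulants [14]. The converse uses two-point and random-sign perturbations as in [7], [9]. The new ingredients are the quantity (3), an expansion of the log-likelihood graded by the probabilities of words, and a rule that truncates it according to the repetitions in $\boldsymbol z$.

The results are stated and proved in Section II. Section III applies them to classification.

## II. Statement and Derivation of the Main Results

A *source* is a stationary process together with conditional probabilities $p(a|\omega)$, defined for every letter $a$ and infinite past $\omega$. We write $p(w)$ for the stationary probability of a word $w$; the empty word has probability one. For $s>0$ and $C\ge2$, let $\mathcal G(s,C)$ be the class of sources such that $p(a|\omega)\ge1/C$ and

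$$|\log p(a|\omega)-\log p(a|\omega')|\le C\,p(w)^s\quad\text{whenever $\omega$ and $\omega'$ end in $w$}.\tag{4}$$

We have $C^{-|w|}\le p(w)\le(1-1/C)^{|w|}$. The union of these classes is therefore exactly the family of positive sources whose dependence on the past decays exponentially, uniformly over pasts. It includes Markov sources of every order with positive transitions, hidden Markov sources with positive transitions and emissions, and Gibbs measures of Hölder potentials on the full shift.

Optimality will be measured locally. Put $K=\lceil\log^2n\rceil$. For $p_0\in\mathcal G(s,C)$, let $\mathcal U_n(p_0)$ consist of the sources $p$ that satisfy

$$|\log p(a|\omega)-\log p_0(a|\omega)|\le 1/K\quad\text{for all }a,\omega,$$

and satisfy (4) with right-hand side $2C\,p_0(w)^s$. This set contains $p_0$ and shrinks to it.

For $M\ge1$, the *$M$-context* of a past is its shortest suffix $w$ with $p_0(w)\le1/M$. These words are the backward counterparts of the auxiliary phrases in [1, eq. (19)]. Let $\mathcal W_M$ be the set of $M$-contexts. For real $k\ge0$, define

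$$\Phi_M(k)=\max\Big\{\sum_{w\in W}q_{\boldsymbol z}(w):\ W\subseteq\mathcal W_M,\ |W|\le k\Big\},$$

and define $\rho=\rho_n(\boldsymbol z,p_0)$ by (3).

For example, let $p_0$ be binary and memoryless with $p_0(0)=2/3$. Then $\mathcal W_3=\{1,10,100,000\}$. In $\boldsymbol z=(010000)$ these words have frequencies $\frac16,\frac16,\frac16,\frac12$, so $\Phi_3(1)=\frac12$ and $\Phi_3(2)=\frac23$.

In the following statements, $n$ exceeds a bound that depends only on $A$, $s$ and $C$. The source $p_0\in\mathcal G(s,C)$, the length $N$ and the sequence $\boldsymbol z$ are arbitrary.

*Theorem 1:* There are an absolute constant $\kappa$ and an estimator $\hat Q(\boldsymbol z\|\boldsymbol x)$, independent of $s$, $C$ and $p_0$, such that for every $p\in\mathcal U_n(p_0)$,

$$p\Big\{\boldsymbol x:\ |\hat Q(\boldsymbol z\|\boldsymbol x)-Q(\boldsymbol z\|p)|>\rho\log^\kappa n\Big\}\le e^{-\log^2n}.$$

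The estimator takes $O((n+N)\log^\kappa n)$ arithmetic operations.

*Theorem 2:* There is a number $\xi$ with the following property. Consider any rule, possibly randomized and depending on $\boldsymbol z,p_0,s,C$, that decides from $\boldsymbol x$ whether $Q(\boldsymbol z\|p)>\xi$. It errs with probability at least $1/4$ for some $p\in\mathcal U_n(p_0)$ with

$$|Q(\boldsymbol z\|p)-\xi|>\rho/\log^4n.$$

In particular, for every estimator there is a $p\in\mathcal U_n(p_0)$ under which its error exceeds $\rho/\log^4n$ with probability at least $1/4$.

Hence an estimator tailored to $\boldsymbol z$ and $p_0$ gains at most a power of $\log n$ over the universal one. Write $a\lesssim b$ if $a\le b\log^{c}n$ for large $n$, with an absolute constant $c$, and put

$$\varepsilon=n^{-s/(1+2s)}.$$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $A,s,C$. In the corollary, they and the bound on $n$ may also depend on the fixed numbers $\alpha$ and $\ell$.

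*Corollary:*

a) For every $\boldsymbol z$,
$$\Omega\big(n^{-1/2}+n^{-4s/(1+4s)}+(nN)^{-s/(1+2s)}\big)\le\rho\le\varepsilon.\tag{5}$$

b) If $\boldsymbol z$ is drawn from $p_0$ and $N\le n^\alpha$, then with probability tending to one, the lower bound in (5) is attained up to a power of $\log n$.

c) If the extension of $\boldsymbol z$ has at most $\alpha j$ distinct words of each length $j\ge1$, then $\rho\gtrsim\varepsilon$.

d) If $\delta=D_\ell(\boldsymbol z\|p_0)/Q(\boldsymbol z\|p_0)\ge0$, then $\rho\gtrsim n^{-s/(2s+\delta)}$.

Part c) covers prefixes of periodic, Sturmian and automatic sequences. Part d) shows that the rate $n^{-1/2}$ is unattainable for any sequence whose empirical relative entropy is bounded away from zero, whatever the value of $s$.

Section III uses only the statements above and can be read before the proofs.

*Preliminaries:* For $p\in\mathcal U_n(p_0)$, the variation of $\log p(a|\omega)$ over pasts that share their last $j$ letters is at most $2C(1-1/C)^{sj}$. We use two standard consequences. The first follows by summing the variations, and the second by coupling [15].

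- (P1) $p(u|\omega)\asymp p(u)$ for all words $u$ and pasts $\omega$. Hence $p(uv)\asymp p(u)p(v)$. Also, $p(u)\asymp p_0(u)$ for $|u|\le K$.
- (P2) Given any past, the law of the letters from $j$ steps onward is within total variation $O(e^{-\Omega(j)})$ of the stationary law.

By (P1), every $M$-context has $p_0$-probability $\asymp1/M$. So there is a constant $C_1$ such that $|\mathcal W_M|\le C_1M$ and, for $M'\ge M$, at most $C_1M'/M$ of the $M'$-contexts end in a given $M$-context. Therefore

$$\Phi_M(k)\le\Phi_{M'}(C_1kM'/M),\qquad M'\ge M.\tag{6}$$

We also have $\Phi_M(k)=1$ for $k\ge\min(N,C_1M)$. Solving $(M^{1+2s}/n)^m=C_1M$ for $m=1,2$, and $M^{1+2s}/n=N$, gives the lower bound in (5). The upper bound holds because a nonzero term in (3) requires $M^{1+2s}\ge n$. This proves part a) of the corollary and shows that

$$\varepsilon^4=O(\rho).\tag{7}$$

The estimator will contain products of up to nine word counts. The next lemma shows that the two terms of (3) control products of every order.

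*Lemma 1:* For all $M\ge1$, $k\ge1$ and integers $r\ge1$,

$$\Phi_M(k)=O(\rho V),\qquad V=\max\big\{M^{rs},\ (k(n/M)^r)^{1/2}\big\}.$$

*Proof:* We may assume $k\le C_1M$. For $m\in\{1,2\}$, let $M'\ge M$ be least such that $(M'^{\,1+2s}/n)^m\ge C_1kM'/M$. By (3) and (6), $\Phi_M(k)\le\rho M'^{\,ms}$.

For $r=1$, take $m=1$. Then $M'^{\,s}=\max\{M^s,(C_1kn/M)^{1/2}\}=O(V)$.

For $r\ge2$, take $m=2$. Then
$$M'^{\,2s}=\max\{M^{2s},(C_1kn^2/M)^{2s/(1+4s)}\}.$$
Since $2-2/r\le r/2$ and $V\ge1$,
$$\frac{kn^2}{M}=Mk^{1-2/r}\big[k(n/M)^r\big]^{2/r}=O(M^{r/2}V^2)=O\big(V^{(1+4s)/(2s)}\big).$$
Thus $M'^{\,2s}=O(V)$. □

*Proof of Theorem 1:* We correct a pilot estimate by a third-order expansion. Terms that involve improbable words are small, but their estimates are noisy. The noise averages out along $\boldsymbol z$ except where $\boldsymbol z$ repeats these words too often, and there the terms are dropped.

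*1) Reductions.* Let $Y_j=\sum_{|u|=j}q_{\boldsymbol z}(u)\log p(u)$. Since $q_{\boldsymbol z}$ is stationary,
$$Q(\boldsymbol z\|p)=Y_{K-1}-Y_K+O(e^{-\Omega(K)}).$$
The remainder is $o(\rho)$. We estimate $Y_K$; the same construction applies to $Y_{K-1}$.

Let $R=\lceil\log^3n\rceil$ and $n'=\lfloor n/(30R)\rfloor$. Take from $\boldsymbol x$ a total of $10R$ segments of length $n'+K$, separated by gaps of length $n'$. By (P2), we may treat them as independent, at a cost $O(Re^{-\Omega(n')})$ in probability. It suffices to construct from ten segments an estimate whose error is $\lesssim\rho$ with probability $1-o(1)$. The median of $R$ such estimates then fails with probability at most $e^{-R}$.

Number the ten segments $t=0,\dots,9$. For $|v|\le K$, let $p^{(t)}(v)$ be the fraction of the first $n'$ positions of segment $t$ at which $v$ begins. Its mean is $p(v)$. Ibragimov's inequality [16] bounds correlations by twice the square root of the mixing coefficient in (P2). Summing covariances gives, for any function $g$ on words of one length $j\le K$,

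$$\operatorname{Var}\sum_vg(v)p^{(t)}(v)\lesssim\frac1n\sum_vg(v)^2p(v).\tag{8}$$

*2) The pilot.* For a positive function $f$ on words, equal to one on the empty word, define

$$\varphi_f(a)=\log f(a),\qquad \varphi_f(ava')=\log\frac{f(ava')f(v)}{f(av)f(va')},$$

where $a,a'$ are letters. By telescoping, $\log f(u)=\sum_I\varphi_f(u_I)$. Here $I$ ranges over the nonempty intervals of positions, and $u_I$ is the corresponding subword. Since $\varphi_p(ava')=\log p(a'|av)-\log p(a'|v)$, the definition of $\mathcal U_n(p_0)$ and (P1) give

$$|\varphi_p(u)|=O(p(u)^s),\qquad 1\le|u|\le K.\tag{9}$$

Let $\#(v)=n'p^{(0)}(v)$. With probability $1-o(1)$,

$$\big|\sqrt{\#(v)}-\sqrt{n'p(v)}\big|\le K^2\qquad\text{for all }|v|\le K.\tag{10}$$

To see this, split the starting positions into residue classes modulo $2K$. By (P2), the windows of length $K$ in one class are within total variation $O(ne^{-\Omega(K)})$ of independent ones. For a binomial variable $Z$, Chernoff's bound gives $\Pr\{|\sqrt Z-\sqrt{EZ}|>K\}\le2e^{-K^2}$. Take a union bound over words and classes, and combine the classes by the triangle inequality in $\mathbb R^{2K}$.

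Set $\hat\varphi(u)=\varphi_{p^{(0)}}(u)$ if
$$\#(u)\ge K^6\quad\text{and}\quad|\varphi_{p^{(0)}}(u)|\ge K^3/\sqrt{\#(u)},$$
and $\hat\varphi(u)=0$ otherwise. Define
$$\hat p(u)=\exp\sum_I\hat\varphi(u_I),\qquad f=p/\hat p.$$

From now on, fix segment $0$ and assume (10). If $\#(u)\ge K^6$, then $|\varphi_{p^{(0)}}(u)-\varphi_p(u)|\le9K^2/\sqrt{\#(u)}$. So a coefficient that is kept has error at most $|\varphi_p(u)|$. One that fails only the second test has $|\varphi_p(u)|\le2K^3/\sqrt{\#(u)}$. If $\#(u)<K^6$, then $np(u)\lesssim1$. In all cases, (9) gives

$$|\varphi_f(u)|\lesssim\min\{p(u)^s,(np(u))^{-1/2}\}\le\min\{p(u)^s,\varepsilon\}.\tag{11}$$

Hence $|f(u)-1|\lesssim\varepsilon$ for $|u|\le K$. In particular $\hat p(u)\asymp p_0(u)$, and $\hat p(u)<1$ for nonempty $u$.

*3) The expansion.* Fix $u\in\mathsf A^K$. We use upper triangular matrices indexed by $0,\dots,K$. Let $\mathbf U$ have all its entries on and above the diagonal equal to one. Then $\mathbf D=\mathbf U^{-1}=\mathbf I-\mathbf S$, where $\mathbf S$ has ones on the superdiagonal. Let $\mathbf E$ be strictly upper triangular with $\mathbf E_{ij}=f(u_{(i,j]})-1$, and let $\mathbf F=\mathbf U+\mathbf E$.

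Put $\delta_I=e^{\varphi_f(u_I)}-1$. Then $\mathbf F_{ij}=\prod_{I\subseteq(i,j]}(1+\delta_I)$ is the sum of $\prod_{I\in\mathcal I}\delta_I$ over all families $\mathcal I$ of subintervals of $(i,j]$. Say that $\mathcal I$ *links* $(i,j]$ if every two adjacent positions of $(i,j]$ lie together in some member of $\mathcal I$. Let $\mathbf B_{ij}$ be the sum over the nonempty linking families. The empty family links only intervals of length one, so the sum over all linking families is $(\mathbf S+\mathbf B)_{ij}$.

Every family cuts $(i,j]$ in a unique way into consecutive blocks, such that it links each block and no member meets two blocks. Hence

$$\mathbf F=\sum_{d\ge0}(\mathbf S+\mathbf B)^d=(\mathbf D-\mathbf B)^{-1}.\tag{12}$$

This gives two finite expansions:

$$\mathbf F=\sum_{d\ge0}(\mathbf U\mathbf B)^d\mathbf U,\qquad \mathbf B=-\sum_{d\ge1}(-\mathbf D\mathbf E)^d\mathbf D.\tag{13}$$

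Let $\tilde{\mathbf B}$ be the second sum restricted to $d\le3$. Its entries are $\lesssim\varepsilon$ in absolute value and differ from those of $\mathbf B$ by $\lesssim\varepsilon^4$.

A nonempty linking family covers $(i,j]$. If it has at most three members, (11) and (P1) bound its contribution by $\lesssim p(u_{(i,j]})^s$. All larger families together contribute $\lesssim\varepsilon^4$. Thus

$$|\tilde{\mathbf B}_{ij}|\lesssim p(u_{(i,j]})^s+\varepsilon^4.\tag{14}$$

Now $f(u)=\mathbf F_{0K}$. Insert the first expansion of (13) into the Taylor series of the logarithm, and discard products of four or more entries. We obtain

$$\Big|\log f(u)-\sum_Xc_XX(u)\Big|\lesssim\varepsilon^4.\tag{15}$$

Here $X$ ranges over the products of one, two or three entries of $\tilde{\mathbf B}$. The coefficients $c_X$ do not depend on $u$ or on the source, and $\sum_X|c_X|\lesssim1$.

Each $X$ is in turn a fixed linear combination of *monomials*
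$$\prod_{t=1}^r\big(f(u_{J_t})-1\big),\qquad 1\le r\le9,$$
where the $J_t$ are intervals. The number of monomials and the absolute values of their coefficients are $\lesssim1$.

The *level* of a monomial at $u$ is $\lfloor-\log\prod_t\hat p(u_{J_t})\rfloor$. Deleting factors does not raise the level. Under (10), all levels lie in $[0,K^2]$; the estimator returns zero if it meets any other level. Let $\lambda_X(u)$ be the largest level among the monomials of $X$.

By triangularity, the intervals in a monomial of $\tilde{\mathbf B}_{ij}$ are disjoint and lie in $(i,j]$. By (P1), the product of their probabilities is $\Omega(p(u_{(i,j]}))$. So (14) gives

$$|X(u)|\lesssim e^{-s\lambda_X(u)}+\varepsilon^4.\tag{16}$$

*4) The estimator.* Replace the $t$th factor of every monomial by $p^{(t)}(u_{J_t})/\hat p(u_{J_t})-1$. By independence of the segments, this gives an unbiased estimate $\hat X(u)$ of $X(u)$.

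Fix $b>0$. For integers $1\le r\le9$ and $0\le\lambda\le K^2$, let $\mathcal V_{r,\lambda}$ be the set of words $v$ with $|v|\le K$ and $\hat p(v)\le e^{-\lambda/r}$. Call $v\in\mathcal V_{r,\lambda}$ *$(r,\lambda)$-heavy* if

$$\sum_{v'\in\mathcal V_{r,\lambda}:\ q_{\boldsymbol z}(v')\le q_{\boldsymbol z}(v)}q_{\boldsymbol z}(v')^2>b^2n^re^{-\lambda}.$$

The remaining words of $\mathcal V_{r,\lambda}$ satisfy

$$\sum_{v\text{ not heavy}}q_{\boldsymbol z}(v)^2\le b^2n^re^{-\lambda}.\tag{17}$$

Say that $X$ is *retained* at $u$ if $u$ contains no $(r,\lambda)$-heavy word with $r\le9$ and $\lambda\le\lambda_X(u)$. Define

$$T(b)=\sum_{|u|=K}q_{\boldsymbol z}(u)\Big[\log\hat p(u)+\sum_{X\text{ retained at }u}c_X\hat X(u)\Big].$$

*5) The variance is $\lesssim b^2$.* Write each estimated factor as $f-1+\zeta_t$, where $\zeta_t=(p^{(t)}-p)/\hat p$, and multiply out. Then $T(b)-ET(b)$ is a sum of $\lesssim1$ expressions which, after renumbering the factors, have the form

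$$\sum_ug(u)\prod_{t=1}^r\zeta_t(u_{J_t}),\qquad r\ge1.\tag{18}$$

Here $|g(u)|\lesssim q_{\boldsymbol z}(u)$, and $g(u)=0$ unless the corresponding $X$ is retained at $u$.

Let $y$ denote the restriction of $u$ to $\bigcup_tJ_t$, and let $g(y)$ be the sum of $g(u)$ over the words with that restriction. By (8), the covariance matrix of $\zeta_t$ is $\lesssim n^{-1}\operatorname{diag}(1/\hat p)$ in the semidefinite order. This order is preserved by tensor products, and the $\zeta_t$ are independent. So the second moment of (18) is

$$\lesssim\sum_y\frac{g(y)^2}{n^r\prod_t\hat p(y_{J_t})}.\tag{19}$$

Suppose $g(y)\ne0$, and let $\lambda=\lfloor-\log\prod_t\hat p(y_{J_t})\rfloor$. Some word $v=y_{J_t}$ belongs to $\mathcal V_{r,\lambda}$. It is not $(r,\lambda)$-heavy, because $X$ is retained at some $u$ extending $y$, and $\lambda\le\lambda_X(u)$.

Group the patterns $y$ by $(\lambda,t,v)$. Within a group, $\sum_y|g(y)|\lesssim q_{\boldsymbol z}(v)$, so the group contributes $\lesssim q_{\boldsymbol z}(v)^2e^\lambda/n^r$ to (19). By (17), the total is $\lesssim b^2$.

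*6) The bias is $\lesssim\rho$ when $b\ge K^2\rho$.* We first show that

$$\sum_{v\ (r,\lambda)\text{-heavy}}q_{\boldsymbol z}(v)\lesssim\rho\,e^{s\lambda}.\tag{20}$$

Since $\hat p\asymp p_0$, there is an $M\ge1$ with $M\asymp e^{\lambda/r}$ such that every word of $\mathcal V_{r,\lambda}$ ends in an $M$-context. Order $\mathcal W_M$ by decreasing frequency in $\boldsymbol z$, and put $k_0=(M^{1+2s}/n)^r$. By Lemma 1, the first $\lfloor k_0\rfloor$ contexts have total frequency $O(\rho M^{rs})$. For $j>k_0$, the $j$th context has frequency at most
$$\Phi_M(j)/j=O\big(\rho(n/M)^{r/2}j^{-1/2}\big).$$
There are at most $C_1M$ contexts, and $\log M=O(K^2)$. The squares of the latter frequencies therefore sum to $O(K^2\rho^2n^re^{-\lambda})$.

The words of any one length that end in a context $w$ have total frequency at most $q_{\boldsymbol z}(w)$. Hence $\mathcal V_{r,\lambda}$ splits into two parts. The first has total frequency at most $\mu$, and the second has sum of squared frequencies at most $\nu$, where
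$$\mu=\tfrac12K^4\rho\,e^{s\lambda},\qquad\nu=\tfrac12K^4\rho^2n^re^{-\lambda}.$$
The words of frequency at most $\nu/\mu$ have sum of squares at most $2\nu\le b^2n^re^{-\lambda}$, so none of them is heavy. The other words have total frequency at most $2\mu$. This proves (20).

If $X$ is not retained at $u$, then $u$ contains an $(r,\lambda)$-heavy word with $\lambda\le\lambda_X(u)$. By (16), $|X(u)|\lesssim e^{-s\lambda}+\varepsilon^4$. By (20) and the stationarity of $q_{\boldsymbol z}$, the windows that contain an $(r,\lambda)$-heavy word have total frequency $\lesssim\rho e^{s\lambda}$. Summing over $r$, $\lambda$ and $X$, and using (15) and (7), we get
$$|ET(b)-Y_K|\lesssim\rho+\varepsilon^4\lesssim\rho.$$

*7) The choice of $b$.* Let $b$ range over the values $e^{-j}$ with integer $0\le j\le\log n$. Let $\Lambda$ be a sufficiently large absolute power of $\log n$. By Chebyshev's inequality, with probability $1-o(1)$ every interval
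$$[T(b)-\Lambda b,\ T(b)+\Lambda b]$$
with $b\ge K^2\rho$ contains $Y_K$.

Let $\hat b$ be the least grid value such that the intervals with $b\ge\hat b$ have a common point, and return such a point. Let $b^*$ be the least grid value that is at least $K^2\rho$. By (5), it exists and $b^*\le eK^2\rho$. On the above event $\hat b\le b^*$, so the error is at most $2\Lambda b^*\lesssim\rho$.

The construction never uses $s$, $C$ or $p_0$. It involves only words of length at most $K$ that occur in $\boldsymbol x$ or $\boldsymbol z$. Their counts are stored in tries and ordered by bucket sort. The numbers of terms, levels, grid values and repetitions are all $\lesssim1$. This gives the operation count. □

*Proof of Theorem 2:* Choose $M$, $m\in\{1,2\}$ and $W\subseteq\mathcal W_M$ such that

$$1\le|W|\le(M^{1+2s}/n)^m,\qquad M^{-ms}q_{\boldsymbol z}(W)\ge\rho/2,$$

where $q_{\boldsymbol z}(W)=\sum_{w\in W}q_{\boldsymbol z}(w)$. By (5), $M\le n^{O(1)}$, so the words of $W$ have length at most some $L=O(\log n)$. Put $\tau=M^{-s}/\log n\le\varepsilon$ and $\eta=1/(4K)$.

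Fix a letter $a_0$, and let $h(a,\omega)=I\{a=a_0\}-p_0(a_0|\omega)$. Then $1/C\le|h|\le1$. We use the sources

$$p_\theta(a|\omega)=p_0(a|\omega)\big(1+\theta(\omega)h(a,\omega)\big),$$

where $\theta$ depends only on the $M$-context of $\omega$, satisfies $|\theta|\le2\eta$, and has oscillation at most $2\tau$.

These sources lie in $\mathcal U_n(p_0)$. Indeed, $|\log(1+\theta h)|\le1/K$. Over pasts ending in $v$, the function $h$ varies by at most $Cp_0(v)^s$. The function $\theta$ is constant there unless $p_0(v)>1/M$, and in that case $\tau\le p_0(v)^s/\log n$.

To compare their laws, draw a past from $p_0$ and run $p_\theta$ for $2n$ steps. By (P2), the last $n$ letters are within total variation $o(1)$ of a stationary sample, uniformly in $\theta$. By Pinsker's inequality, it suffices to show that the divergence between the laws of such runs is $o(1)$.

Say that a step *visits* $w$ if the past at that step ends in $w$. By (P1), any word $v$ of length at most $2L$ has conditional probability $O(p_0(v))$ given the letters before it.

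*Case $m=1$.* Let $1_W(\omega)$ indicate that $\omega$ ends in a word of $W$. We have
$$\log\frac{1+(\eta+\tau)h}{(1+\eta h)(1+\tau h)}\le-\frac{\eta\tau}{2C^2}.$$
Average this over the positions of $\boldsymbol z$ that visit $W$. For at least one of the two pairs
$$\theta\in\{0,\ \tau1_W\},\qquad\theta\in\{\eta,\ \eta+\tau1_W\},$$
the values of $Q(\boldsymbol z\|p_\theta)$ must differ by $\Omega(\eta\tau q_{\boldsymbol z}(W))=\Omega(\rho/\log^3n)$. Let $\xi$ be their midpoint.

Each visit to $W$ contributes $O(\tau^2)$ to the divergence between the two runs. The total is $O(n|W|\tau^2/M)=O(\log^{-2}n)$. So the two error probabilities of any rule sum to at least $1-o(1)$.

*Case $m=2$.* Let $\sigma_w$, $w\in W$, be independent fair signs. Put $\theta=\tau\sigma_w$ on pasts ending in $w\in W$, and $\theta=0$ elsewhere. Since $\log(1-\tau^2h^2)\le-\tau^2/C^2$,

$$Q(\boldsymbol z\|p_\theta)+Q(\boldsymbol z\|p_{-\theta})\ge2Q(\boldsymbol z\|p_0)+2\gamma,\qquad\gamma=\frac{\tau^2q_{\boldsymbol z}(W)}{2C^2}=\Omega\Big(\frac{\rho}{\log^2n}\Big).$$

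For at least half of the sign vectors, therefore, $Q(\boldsymbol z\|p_\theta)\ge Q(\boldsymbol z\|p_0)+\gamma$. Take $\xi=Q(\boldsymbol z\|p_0)+\gamma/2$. A rule that contradicts the theorem answers "above $\xi$" with probability less than $1/4$ under $p_0$, and more than $3/8$ under the mixture over the signs. It remains to show that the divergence of the mixture from $p_0$ is $o(1)$.

The likelihood factors over $w$, so the signs remain independent given the observations. Let $\bar\sigma_w(i)$ be the posterior mean of $\sigma_w$ after step $i$, taken to be zero for $i\le0$. Under the mixture it is a martingale. It changes only at visits to $w$, where $\bar\sigma$ is replaced by $(\bar\sigma+\tau h)/(1+\tau h\bar\sigma)$, a change of at most $2\tau$. Hence
$$E\bar\sigma_w(i)^2=O(\tau^2n/M).$$

At a visit to $w$ in step $i$, the mixture predicts with probabilities $p_0(a|\omega)(1+\tau\bar\sigma_w(i-1)h)$. By the chain rule, its divergence from $p_0$ is at most

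$$\tau^2\sum_{i\le2n}\sum_{w\in W}E\big[I\{i\text{ visits }w\}\,\bar\sigma_w(i-1)^2\big].\tag{21}$$

We use
$$\bar\sigma_w(i-1)^2\le2\bar\sigma_w(i-L-1)^2+8\tau^2L^2\,I\{\text{one of the steps }i-L,\dots,i-1\text{ visits }w\}.$$
Given the letters through step $i-L-1$, step $i$ visits $w$ with probability $O(1/M)$. The first term thus contributes $O(|W|n^2\tau^4/M^2)=O(\log^{-4}n)$ to (21).

For the second term, consider visits to $w$ at steps $i$ and $i-d$, where $1\le d\le L$. If $d\ge|w|$, their probability is $O(M^{-2})$. If $d<|w|$, then $w$ has period $d$, and it is determined by its length and its first $d$ letters $v$. The past at step $i$ then ends in $vw$, which has probability $O(p_0(v)/M)$. Summing over $w$ and $d$ gives $O(L|W|/M^2+L^2/M)$.

Since $n\tau^2\le M$, the second term contributes
$$O\Big(n\tau^4L^2\Big(\frac{L|W|}{M^2}+\frac{L^2}{M}\Big)\Big)=O\Big(\frac{L^3}{n}+\tau^2L^4\Big)=o(1).$$

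This proves the statement about rules. The statement about estimators follows by comparing the estimate with $\xi$. □

*Proof of the Corollary:* Part a) was proved above.

b) The terms of (3) with $M^s>\sqrt n$ are at most $n^{-1/2}$. In the others, the contexts have length at most $K$. The argument for (10), applied to $\boldsymbol z$, gives $q_{\boldsymbol z}(w)\lesssim p_0(w)+1/N$ for all such words. The periodic extension adds at most $K$ to each count. Hence
$$\Phi_M(k)\lesssim\min(1,k/M)+\min(1,k/N).$$
Maximizing in (3) gives the three terms of (5) and the smaller term $(n^2N)^{-s/(1+2s)}$.

c) Take $m=1$ and $M^{1+2s}=nK^2$. The contexts have length $O(\log n)$, so at most $K^2$ of them occur. Thus $\rho\ge M^{-s}\ge\varepsilon/K$.

d) Take $m=1$ and $M^{2s+\delta}=nK^2$. Parse a large number of periods of $\boldsymbol z$ backward into $M$-contexts. Each phrase has length $O(\log n)$ and, by (P1), contributes $\log M+O(1)$ to the total log-loss under $p_0$.

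Assign each phrase a code length by charging $\log A$ for each of its first $\ell$ letters, and using the order-$\ell$ conditional frequencies of $\boldsymbol z$ for the rest. Since $H_\ell(\boldsymbol z)=(1-\delta)Q(\boldsymbol z\|p_0)$, the mean code length is at most $(1-\delta)\log M+O(1)$.

By Markov's inequality, a fraction $\Omega(1/\log n)$ of the phrases exceed this bound by at most one. These phrases are the contexts of a fraction $\Omega(1/\log^2n)$ of the positions. By Kraft's inequality for each length, they comprise at most $O(M^{1-\delta}\log n)\le M^{1+2s}/n$ distinct words. Hence $\rho\gtrsim M^{-s}\gtrsim n^{-s/(2s+\delta)}$. □

*Remarks:*

1) Apart from the operation count, the proofs of Theorems 1 and 2 use only the stationarity of $q_{\boldsymbol z}$. They therefore also give the optimal error for the cross entropy between $p$ and any known stationary measure.

2) We have not optimized $\kappa$, and the exact logarithmic factor remains open. Sources with forbidden transitions or subexponential loss of memory are not covered.

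## III. Universal Classification of Individual Sequences at the Optimal Margin

Universal classification from training data is usually judged by an error probability averaged over the test sequence [17], [18]. In [1], the comparison with finite-memory classifiers holds for almost every test sequence in a type class, at a fixed separation. We now treat every test sequence and determine how small the separation may be.

Let $\boldsymbol x^1$ and $\boldsymbol x^2$ be independent training sequences of length $n$ from sources $p_1$ and $p_2$. For a threshold $\xi$, put
$$G=Q(\boldsymbol z\|p_2)-Q(\boldsymbol z\|p_1)-\xi.$$
The likelihood ratio test, which knows both sources, chooses class 1 when $G>0$. We call $|G|$ its *margin* on $\boldsymbol z$. The *universal rule* chooses class 1 when
$$\hat Q(\boldsymbol z\|\boldsymbol x^2)-\hat Q(\boldsymbol z\|\boldsymbol x^1)>\xi.$$

There is also a formulation without sources. The *order-$\ell$ Markov classifier* is the likelihood ratio test with $p_j$ replaced by the order-$\ell$ Markov source fitted to $\boldsymbol x^j$. It depends only on the types of the training sequences, that is, on their cyclic frequencies of words of length $\ell+1$.

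*Theorem 3:* Let $\boldsymbol z$ be arbitrary and $n$ sufficiently large. In a) and b), let $p_{01},p_{02}\in\mathcal G(s,C)$ and $\bar\rho=\max_j\rho_n(\boldsymbol z,p_{0j})$, and let $p_j$ range over $\mathcal U_n(p_{0j})$.

a) For every $\xi$, if $|G|>2\bar\rho\log^\kappa n$, the universal rule agrees with the likelihood ratio test with probability at least $1-2e^{-\log^2n}$.

b) For some $\xi$, every rule disagrees with the likelihood ratio test with probability at least $1/4$ for some pair $(p_1,p_2)$ with $|G|>\bar\rho/\log^4n$.

c) Fix $\ell$ and $\delta,\mu>0$. Take any two order-$\ell$ types whose transition frequencies are all at least $\delta$. Suppose that the Markov classifier has margin greater than $n^{-1/2+\mu}$ on $\boldsymbol z$. Then the universal rule agrees with it for all but a fraction $e^{-\frac12\log^2n}$ of the training pairs of these types.

Parts a) and b) identify $\bar\rho$ as the resolution limit of classification for the given sequence. In c), no test sequences are set aside as atypical, the order $\ell$ is unknown to the rule, and the margin may vanish almost as fast as $n^{-1/2}$. As in [1], the exceptional training sequences may depend on $\boldsymbol z$.

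*Proof of Theorem 3:* Part a) follows by applying Theorem 1 to each training sequence.

For b), fix the source with the smaller value of $\rho_n$ at its center. Its training sequence then serves only as randomization, and Theorem 2 applies to the other source.

For c), choose $s$ with $s/(1+2s)>1/2-\mu$. The Markov source fitted to either type lies in $\mathcal G(s,C)$, with $C$ depending only on $s,\ell,\delta$. By (5), $2\bar\rho\log^\kappa n<n^{-1/2+\mu}$ for large $n$.

Under the fitted source, every member of the type class has probability $\asymp e^{-nH_\ell}$, where $H_\ell$ is the conditional entropy of the type. The class has at least $n^{-O(1)}e^{nH_\ell}$ members [19]. Hence the exceptional set of Theorem 1 occupies at most a fraction $n^{O(1)}e^{-\log^2n}$ of the class. A union bound over the two classes completes the proof. □

## References

[1] J. Ziv and N. Merhav, "A measure of relative entropy between individual sequences with application to universal classification," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1270–1279, 1993.

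[2] N. Barnfield, R. Grondin, G. Pozzoli, and R. Raquépas, "On the Ziv–Merhav theorem beyond Markovianity," arXiv:2310.01367, 2023.

[3] ——, "On the Ziv–Merhav theorem beyond Markovianity II: Leveraging the thermodynamic formalism," arXiv:2312.02098, 2023.

[4] H. Cai, S. R. Kulkarni, and S. Verdú, "Universal divergence estimation for finite-alphabet sources," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[5] Y. Bu, S. Zou, Y. Liang, and V. V. Veeravalli, "Estimation of KL divergence: Optimal minimax rate," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[6] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu, "Entropy rate estimation for Markov chains with large state space," arXiv:1802.07889, 2018.

[7] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.*, vol. 23, 1995.

[8] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.*, vol. 24, 1996.

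[9] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[10] Y. Hu and S. Wager, "Off-policy evaluation in partially observed Markov decision processes under sequential ignorability," *Ann. Statist.*, vol. 51, 2023.

[11] W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett, "Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency," arXiv:2301.06240, 2023.

[12] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[13] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[14] R. Speicher and R. Woroudi, "Boolean convolution," in *Free Probability Theory*, Fields Inst. Commun., vol. 12, 1997.

[15] X. Bressaud, R. Fernández, and A. Galves, "Decay of correlations for non Hölderian dynamics. A coupling approach," *Electron. J. Probab.*, vol. 4, 1999.

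[16] I. A. Ibragimov, "Some limit theorems for stationary processes," *Theory Probab. Appl.*, vol. 7, 1962.

[17] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inform. Theory*, vol. 34, pp. 278–286, 1988.

[18] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inform. Theory*, vol. 35, pp. 401–408, 1989.

[19] L. D. Davisson, G. Longo, and A. Sgarro, "The error exponent for the noiseless encoding of finite ergodic Markov sources," *IEEE Trans. Inform. Theory*, vol. IT-27, pp. 431–438, 1981.
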